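# SWARM: Matching Lower and Upper Bounds on Sample Complexity in Finite-Sum Multi-Objective Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The STIMULUS algorithm of Liu et al. (2025) finds an $\epsilon$-Pareto-stationary point of $S$ non-convex objectives, each an average over $n$ samples, with $\mathcal O(n+\sqrt n\,\epsilon^{-1})$ oracle calls. Only one objective has to be bounded below, and no objective increases in expectation. However, the hidden constant grows with $S$. We determine how far this result can be improved. Let $K=L\Delta/\epsilon$, where $L$ is the smoothness constant and $\Delta$ is the initial gap. We prove that every randomized algorithm needs
$$\Omega\Big(n+\min\big\{nK,\ \sqrt n\,K+(nK)^{2/3}(\ln S)^{1/3}\big\}\Big)$$
calls, even though each call returns the sample gradients of all objectives. The same bound holds when all objectives are bounded below but none may increase. We also give an algorithm, SWARM (**s**oftmax-**w**eighted **a**nd **r**ecursive **m**ulti-gradient), that attains this bound up to a universal constant. Thus no bound of order $n+\sqrt nK$ holds uniformly in $S$, and with exponentially many objectives, variance reduction cannot beat full-batch multi-gradient descent.

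## 1 Introduction

**1) Background of finite-sum multi-objective learning:** We consider the multi-objective optimization (MOO) problem
$$\min_{x\in\mathbb R^d}\ F(x)=[f_1(x),\dots,f_S(x)],\qquad f_s=\frac1n\sum_{j=1}^n f_{sj},\tag{1}$$
with smooth non-convex losses and a starting point $x_0$. Write $\Delta_s=f_s(x_0)-\inf f_s$. If every $\Delta_s$ is small, Pareto stationarity alone is a single-objective task, because a stationary point of $f_1$ is Pareto-stationary.

Multi-gradient descent (MGD) offers two further guarantees. Its cost is governed by the *smallest* gap, without knowledge of which objective attains it. Its output is also no worse than $x_0$ in *any* objective. We study the sample complexity of these guarantees.

**2) Motivating application: Model updates without regressions.** Suppose a deployed ranking model is monitored through one loss for each combination of relevance label, region and user segment. An update is acceptable only if none of these losses increases. Here $S$ is a product of several counts and can be very large. Each training example can be evaluated on all the losses, so it is unclear whether more losses should require more passes over the data.

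**3) Related works and motivation:** Throughout, $\Delta\ge\min_s\Delta_s$ and $K=L\Delta/\epsilon$. MGD uses $\mathcal O(nK)$ calls (Fliege et al., 2019). STIMULUS combines MGD with the recursive estimator of SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018). For step size $\eta\le 1/(2L)$, Appendix A of Liu et al. (2025) bounds its average squared residual over $T$ steps by $16(SL^2\eta^2+1)\Delta/(\eta T)$. The best choice of $\eta$ gives $\mathcal O(n+\sqrt{nS}\,K)$ calls.

For objectives given as expectations, MoCo+ (Fernando et al., 2024) and ClipVR-MGDA (Zhuo et al., 2026) use variance reduction, with rates stated for fixed $S$. Chayti et al. (2026) use entropic weights to remove $S$ from the leading term of a stochastic rate. They assume bounded gradients and that every objective is bounded below.

For $S=1$, the optimal complexity is $\Theta(n+\sqrt nK)$ (Fang et al., 2018; Zhou and Gu, 2019; Li et al., 2021). Peng et al. (2026) proved this lower bound for all randomized algorithms with individually smooth components. Sampaio (2025) transferred single-objective lower bounds to MOO with exact gradients. To our knowledge, no earlier lower bound for (1) in this oracle model grows with $S$. This leaves the following question.

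> **(Q)** Can the guarantees of STIMULUS be obtained with $\mathcal O(n+\sqrt nK)$ calls for any number of objectives? If not, what is the optimal dependence on $S$?

The answer is given by the function
$$\mathcal M(n,S,K)=n+\min\big\{nK,\ \sqrt n\,K+(nK)^{2/3}(\ln S)^{1/3}\big\}.\tag{2}$$

*Table 1: Sample complexity bounds for non-convex finite-sum MOO.*

| Result | Type | Oracle calls |
|---|---|---|
| MGD (Fliege et al., 2019) | Upper | $\mathcal O(nK)$ |
| STIMULUS (Liu et al., 2025) | Upper | $\mathcal O(n+\sqrt{nS}\,K)$ |
| One objective (Peng et al., 2026) | Lower | $\Omega(n+\sqrt nK)$ |
| **Theorem 1** | **Lower** | $\Omega(\mathcal M(n,S,K))$ |
| **Theorem 2 (SWARM)** | **Upper** | $\mathcal O(\mathcal M(n,S,K))$ |

**4) Technical challenges:** (1) Adding objectives enlarges the convex hull of the gradients and so creates stationary points. A hard instance must preserve a common descent direction for exponentially many objectives. (2) One query can probe every stage of a hard instance and test guesses about later stages. A union bound over guesses would lose a logarithmic factor, which is too much when the effect being measured is itself logarithmic. (3) Keeping all $S$ estimators accurate at all times leads to a cost of order $\sqrt{n\ln S}\,K$. To reach (2), our algorithm has to tolerate inaccurate estimators and repair the damage later.

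**5) Main contributions:**

- We prove the lower bound $\Omega(\mathcal M)$ for each of the two guarantees separately. It covers arbitrary randomized algorithms, individually smooth components, and an oracle that also returns function values.
- We show that SWARM provides both guarantees with $\mathcal O(\mathcal M)$ calls. It uses only gradients, requires only mean-square smoothness, and does not need to know $\Delta$.
- Together, these results determine the sample complexity for all $n$ and $S$, with no logarithmic gap.

## 2 Preliminaries

Let $C$ be the probability simplex in $\mathbb R^S$. By the minimax theorem, the Pareto residual has the two forms
$$G(x):=\min_{\lambda\in C}\Big\|\sum_s\lambda_s\nabla f_s(x)\Big\|=\max_{\|d\|\le1}\min_s\,\langle-\nabla f_s(x),d\rangle.\tag{3}$$

**Definition 1 ($\epsilon$-Stationarity).** A point $x$ is $\epsilon$-stationary if $G(x)^2\le\epsilon$.

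**Definition 2 (Safety).** A point $x$ is safe if $f_s(x)\le f_s(x_0)$ for all $s\in[S]$.

**Definition 3 (Sample Complexity).** An incremental first-order oracle (IFO) call at $(x,j)$ returns $f_{sj}(x)$ and $\nabla f_{sj}(x)$ for all $s\in[S]$. An algorithm chooses its calls and its output $\hat x$ as arbitrary measurable functions of the problem parameters, earlier replies and a random seed. The sample complexity of a task is the least budget of calls with which some algorithm succeeds with probability at least $3/4$ on every admissible instance, in every dimension.

Counting all $S$ sample gradients as one call follows Liu et al. (2025).

The change of variables $\tilde f_{sj}(y)=\frac L\epsilon f_{sj}\big(x_0+\frac{\sqrt\epsilon}{L}y\big)$ reduces every problem to
$$x_0=0,\qquad L=\epsilon=1,\qquad \Delta=K.\tag{4}$$
We use these units in Section 3 and in the proofs.

## 3 The Hard Instance Family and the SWARM Algorithm

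### 3.1 The Hard Instance Family

The instance hides a path in a tree. Each objective encodes a guess about the path, and only the correct guess gives an objective that is bounded below.

**The planted path.** Fix integers $N,B\ge1$ and $1\le m\le\lceil n/2\rceil$. Take the complete tree with levels $V_0,\dots,V_N$ in which each internal node has $A=16B$ children. Give each non-root node $w$ a color $c(w)\in[B]$, so that each internal node has 16 children of each color. Let $z=(z_0,\dots,z_N)$ be a uniformly random path from the root to a leaf.

Given $z$, every non-root node $v$ independently receives a table $Y_v\in\{0,1\}^n$. The table is uniform among strings with $\lfloor n/2\rfloor+m$ ones if $v$ is on the path, and among strings with $\lfloor n/2\rfloor$ ones otherwise. Set $\xi_{vj}=(nY_{vj}-\lfloor n/2\rfloor)/m$ for non-root $v$, and $\xi_{z_0j}=1$. Then
$$|\xi_{vj}|\le \frac nm,\qquad \frac1n\sum_j\xi_{vj}=\mathbf 1\{v\text{ is on the path}\}.\tag{5}$$

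**The objectives.** Fix a non-decreasing $C^\infty$ function $\Psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
$$H(a)=\int_{-\infty}^a\Psi(t)\,dt,\qquad \Phi(a)=H(a+29)-H(a-1).$$
Then $(a-1)_+\le H(a)\le a_+$. The function $\Phi$ is non-decreasing, takes values in $[0,30]$, and has $\Phi'=1$ on $[-28,1]$.

The variable $x$ has one coordinate $x_v$ per node, and $x^{(k)}$ denotes its block on level $k$. Put
$$\rho_k=\sqrt{1+\|x^{(k)}\|^2},\qquad a_v=4x_v-3\rho_k\ \ (v\in V_k),\qquad W=\sum_{k=0}^N(\rho_k-1).$$
The objectives are indexed by color sequences $s\in[B]^N$. Their components are
$$g_{sj}=\frac W4-\Phi(a_{z_0})-\sum_{k=1}^N\sum_{v\in V_{k-1}}\Bigg[\xi_{vj}H(a_v)+\sum_{\substack{w\text{ child of }v\\ c(w)=s_k}}\xi_{wj}\big(\Psi(a_v)\Phi(a_w)-H(a_v)\big)\Bigg].\tag{6}$$
Write $a_k=a_{z_k}$. By (5), the averages are
$$g_s=\frac W4-\Phi(a_0)-\sum_{k:\,s_k=c(z_k)}\Psi(a_{k-1})\Phi(a_k)-\sum_{k:\,s_k\ne c(z_k)}H(a_{k-1}).\tag{7}$$
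Once $a_{k-1}\ge1$, an objective with the correct $k$-th color rewards increasing $a_k$, up to a bounded total. Every other objective rewards increasing $a_{k-1}$ further. These two demands are compatible, which preserves a common descent direction.

The *bounded variant* adds the penalty $U=N\,H(W/N-1000)$ to every component.

The links $\Psi\Phi$ follow the chains of Carmon et al. (2020) and Arjevani et al. (2023). Weakly biased tables with exact averages were used by Peng et al. (2026). Arias-Castro et al. (2008) studied non-adaptive detection of a planted path in a tree. The new ingredients are the family (7) and the adaptive search bound in Lemma 1.

### 3.2 The SWARM Algorithm

SWARM keeps a score $\ell_s$ that estimates the total change of $f_s$, in units of the step size. Each epoch gives more weight to objectives that have fallen behind. Let $\eta=1/16$, and for epoch $r\ge1$ set
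$$\Lambda_r=300\Big(1+\frac{\ln S}{r}\Big),\quad \nu_r=\sqrt{\frac n{\Lambda_r}},\quad q_r=\lceil\nu_r\rceil,\quad b_r=\lceil\nu_r\Lambda_r\rceil,\quad \beta_r=\frac{\Lambda_r}{q_r}.$$
Let $\mathrm{clip}_r$ be the projection onto the ball of radius $\eta\nu_r$ around the origin.

**Algorithm 1 (SWARM).** Start with $x=0$ and $\ell=0\in\mathbb R^S$. For $r=1,2,\dots$:

1. Compute $u^s=\nabla f_s(x)$ for all $s$. If $G(x)\le1$, return $x$.
2. Fix weights $p\in C$ with $p_s\propto\exp(\beta_r\ell_s)$ for this epoch.
3. For $i=1,\dots,q_r$:
   - (a) Find a minimizer $d$ over $\|d\|\le1$ of
   $$J(d)=\frac1{\Lambda_r}\ln\sum_s p_s\exp\big(\Lambda_r\langle u^s,d\rangle\big).$$
   - (b) If $J(d)>-1/2$, *abort* the epoch, keeping the current $x$ and $\ell$.
   - (c) Set $x'=x+\eta d$, and $\ell_s\leftarrow\ell_s+\langle u^s,d\rangle$ for all $s$.
   - (d) If $i<q_r$, draw a batch $\mathcal A$ of $b_r$ independent uniform indices. For all $s$, set
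   $$u^s\leftarrow u^s+\frac1{b_r}\sum_{j\in\mathcal A}\mathrm{clip}_r\big(\nabla f_{sj}(x')-\nabla f_{sj}(x)\big).$$
   - (e) Set $x\leftarrow x'$.

Step (a) is convex and uses no IFO calls. Its dual minimizes $\|\sum_s\lambda_su^s\|+\mathrm{KL}(\lambda\|p)/\Lambda_r$ over $C$, so it is an entropy-regularized form of the STIMULUS subproblem. Exponential weighting (Freund and Schapire, 1997) and clipping (see Gorbunov et al., 2020) are standard tools.

## 4 Pareto Stationarity Complexity Analysis

We work under two assumptions.

**Assumption 1 (Mean-Square Smoothness).** For all $s,x,y$,
$$\frac1n\sum_j\|\nabla f_{sj}(x)-\nabla f_{sj}(y)\|^2\le L^2\|x-y\|^2.$$

**Assumption 2 (One Bounded Objective).** $\min_s\Delta_s\le\Delta$.

Liu et al. (2025) state smoothness only for the averages $f_s$, but their Lemma 1, taken from the analysis of SPIDER, uses Assumption 1. Our hard instances satisfy the stronger condition of *individual smoothness*: every $\nabla f_{sj}$ is $L$-Lipschitz.

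### 4.1 Lower Bounds for All Algorithms

**Theorem 1 (Lower Bound for Non-convex MOO).** *There is a universal constant $c_*>0$ with the following property. Let $n,S\ge1$ and $K\ge2048$. For any algorithm that makes at most $c_*\mathcal M(n,S,K)$ IFO calls:*

*(a) There is an individually $L$-smooth instance satisfying Assumption 2 on which $G(\hat x)^2\ge4\epsilon$ with probability at least $7/8$.*

*(b) There is an individually $L$-smooth instance with $\max_s\Delta_s\le\Delta$ on which, with probability at least $7/8$, either $G(\hat x)^2\ge4\epsilon$ or $\hat x$ is not safe. On this instance, if $\mathbb E f_s(\hat x)\le f_s(x_0)$ for all $s$, then $\mathbb E\,G(\hat x)^2\ge2\epsilon$.*

We make two remarks. **1)** Since $\min_{\lambda\in C}\mathbb E\|\lambda^\top\nabla F(\hat x)\|^2\ge\mathbb E\,G(\hat x)^2$, the theorem also covers the criterion in expectation used for STIMULUS. **2)** Part (b) shows that the difficulty does not depend on having unbounded objectives. Forbidding regressions is enough, even if they are forbidden only in expectation.

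### 4.2 Pareto Stationarity Convergence of SWARM

**Theorem 2 (SWARM for Non-convex MOO).** *Under Assumptions 1 and 2, with probability at least $7/8$, SWARM returns a safe $\epsilon$-stationary point after $\mathcal O(\mathcal M(n,S,K))$ IFO calls. The hidden constant is universal.*

Stopping SWARM at this budget and applying Theorem 1 gives the main conclusion.

**Corollary 1 (Optimal Sample Complexity).** *Let $n,S\ge1$ and $K\ge2048$. Under either mean-square or individual smoothness, each of the following tasks has sample complexity $\Theta(\mathcal M(n,S,K))$:*

1. *finding an $\epsilon$-stationary point when $\min_s\Delta_s\le\Delta$;*
2. *finding a safe $\epsilon$-stationary point when $\max_s\Delta_s\le\Delta$;*
3. *finding a safe $\epsilon$-stationary point when $\min_s\Delta_s\le\Delta$.*

For $K\ge\sqrt n$, there are three regimes:

| Number of objectives | Sample complexity | Interpretation |
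|---|---|---|
| $\ln S\le K/\sqrt n$ | $\Theta(\sqrt nK)$ | Same as one objective |
| $K/\sqrt n\le\ln S\le nK$ | $\Theta\big((nK)^{2/3}(\ln S)^{1/3}\big)$ | Rate $\epsilon^{-2/3}$ |
| $\ln S\ge nK$ | $\Theta(nK)$ | MGD is optimal |

Three further remarks follow. **1)** The factor $\sqrt S$ in the STIMULUS bound can be removed entirely once $\epsilon$ is small enough. **2)** The dependence on $S$ is already visible with polynomially many objectives. For $S=n$ and $K=\sqrt n$, the optimal number of data passes is $\Theta((\ln n)^{1/3})$, whereas one objective needs $\mathcal O(1)$. **3)** If all gaps are at most $\Delta$ and safety is not required, optimizing $f_1$ alone costs $\mathcal O(n+\sqrt nK)$. The term in $S$ is therefore the price of either multi-objective guarantee.

## 5 Conclusion

We determined the sample complexity of the non-convex problem addressed by STIMULUS, up to universal constants. The number of objectives contributes the additive term $(nK)^{2/3}(\ln S)^{1/3}$ until the cost reaches that of full-batch MGD. These are worst-case oracle bounds. The hard instances have dimension exponential in the tree depth, and we do not address fixed dimension or the arithmetic cost of handling $S$ gradients.

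## References

- E. Arias-Castro, E. Candès, H. Helgason, O. Zeitouni. Searching for a trail of evidence in a maze. *Annals of Statistics*, 2008.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.
- E. M. Chayti, A. Mirrokni, M. Jaggi. Geometry-aware multi-objective optimization: Norm-constrained oracles with entropic weight updates. arXiv:2610.13773, 2026.
- C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.
- H. Fernando et al. Variance reduction can improve trade-off in multi-objective learning. *ICASSP*, 2024.
- J. Fliege, A. I. F. Vaz, L. N. Vicente. Complexity of gradient descent for multiobjective optimization. *Optimization Methods and Software*, 2019.
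- Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *Journal of Computer and System Sciences*, 1997.
- E. Gorbunov, M. Danilova, A. Gasnikov. Stochastic optimization with heavy-tailed noise via accelerated gradient clipping. *NeurIPS*, 2020.
- Z. Li, H. Bao, X. Zhang, P. Richtárik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.
- Z. Liu, C. Dong, M. Momma, S. Shao, S. Xu, Y. Gao, H. Yang, J. Liu. STIMULUS: Achieving fast convergence and low sample complexity in stochastic multi-objective learning. *UAI*, 2025. arXiv:2506.19883.
- L. Nguyen, J. Liu, K. Scheinberg, M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.
- Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
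- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
- P. R. Sampaio. Complexity bounds for smooth multiobjective optimization. arXiv:2509.13550, 2025.
- D. Zhou, Q. Gu. Lower bounds for smooth nonconvex finite-sum optimization. *ICML*, 2019.
- F. Zhuo, Y. Yang, Y. Zhou. ClipVR-MGDA: Optimal stochastic algorithm for generalized-smooth multi-objective optimization. arXiv:2612.12134, 2026.

## Appendix A: Proof of the Lower Bound

A *tree query* selects an index $j$ and one node on each of the levels $0,\dots,N-1$. The selected nodes need not form a path. The reply consists of $Y_{wj}$ for every child $w$ of a selected node.

**Lemma 1.** *Suppose $m^2\le n\ln(A/4)$. A strategy that makes $t$ tree queries names $z_N$ with probability at most $2^{-N}e^{120t/n}$.*

**Proof of Lemma 1.** It suffices to consider deterministic strategies. For $0\le h\le N$, let the *depth-$h$ model* be the one in which only $z_1,\dots,z_h$ receive the $m$ extra ones. The actual model has depth $N$. Let $\pi_k(t)$ be the largest probability of naming $z_k$ after $t$ queries, over all strategies and all depths. We claim that for $k\ge1$,
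$$\pi_k(t)\le\frac14\pi_{k-1}(t)+\frac{15}{n}\Sigma,\qquad\text{where }\ \Sigma=\sum_{t'=0}^{t-1}\sum_{i=k-1}^{N-1}\pi_i(t').\tag{8}$$

Fix a depth $h$ and a strategy with output $\hat z\in V_k$. Let $\mathbb P$ and $\mathbb P'$ be the laws for depths $h$ and $\min\{h,k-1\}$. Under $\mathbb P'$, given $z_{k-1}$, the node $z_k$ is a uniform child that is independent of all tables. The parent of $\hat z$ is a guess for $z_{k-1}$, so
$$\mathbb P'(\hat z=z_k)\le\pi_{k-1}(t)/A.\tag{9}$$

A *hit* is a pair consisting of a query and a level $i\ge k-1$ on which that query selects $z_i$. The node selected on level $i$ by query $t'+1$ is a guess made after $t'$ queries. Hence the expected number of hits under $\mathbb P$ is at most $\Sigma$. Let $X$ be the number of queries that contain a hit. Markov's inequality gives
$$\mathbb P(X>n/8)\le8\Sigma/n.\tag{10}$$

Let the *record* consist of $z$ and the transcript, stopped just before the reply to the $(\lfloor n/8\rfloor+1)$-th query containing a hit, if there is one. The record determines the event $E=\{\hat z=z_k,\ X\le n/8\}$.

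We bound the divergence $\mathrm{KL}$ of the law of the record under $\mathbb P$ from its law under $\mathbb P'$. Apply the chain rule, exposing $z$ first and then one table entry at a time. The path has the same law in both models, and given the path the tables are independent. So only new entries of the tables of $z_k,\dots,z_h$ contribute. Each such entry corresponds to a distinct hit. If $n<8$, the record contains no such entry.

Suppose $n\ge8$, and that $i\le n/8$ entries of one of these tables have been exposed, $y$ of which are ones. The next entry is Bernoulli with mean
$$\theta'=\frac{\lfloor n/2\rfloor-y}{n-i}\in\Big[\frac14,\frac34\Big]\ \text{ under }\mathbb P',\qquad \theta=\theta'+\frac m{n-i}\ \text{ under }\mathbb P.$$
Its contribution is at most
$$\frac{(\theta-\theta')^2}{\theta'(1-\theta')}\le\frac{16}3\Big(\frac{8m}{7n}\Big)^2\le\frac{7m^2}{n^2}.$$
Therefore $\mathrm{KL}\le7m^2\Sigma/n^2$.

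Let $\alpha=\ln(A/4)\ge1$. The variational inequality $\mathbb E\varphi\le\mathrm{KL}+\ln\mathbb E'e^{\varphi}$ with $\varphi=\alpha\mathbf 1_E$ gives $\alpha\mathbb P(E)\le\mathrm{KL}+e^\alpha\mathbb P'(E)$. By (9) and $m^2\le n\alpha$,
$$\mathbb P(E)\le 7\Sigma/n+\pi_{k-1}(t)/4.$$
Adding (10) proves (8).

Finally, let $\gamma=120/n$. We show $\pi_k(t)\le2^{-k}(1+\gamma)^t$ by induction on $t$ and, for fixed $t$, on $k$. The case $k=0$ is trivial. For $k\ge1$, the induction hypothesis gives $\Sigma\le4\cdot2^{-k}(1+\gamma)^t/\gamma$. Then (8) yields
$$\pi_k(t)\le2^{-k}(1+\gamma)^t\Big(\frac12+\frac{60}{n\gamma}\Big)=2^{-k}(1+\gamma)^t.\qquad\blacksquare$$

Call a node $v$ *active* at $x$ if $a_v(x)\ge0$.

**Lemma 2.** *Each level has at most one active node. For the instance (6) and for its bounded variant:*

*(i) one IFO call can be simulated by two tree queries;*

*(ii) every component is $(L_0n/m)$-smooth, where $L_0\ge1$ is a universal constant.*

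**Proof of Lemma 2.** Two active nodes on level $k$ would give $\|x^{(k)}\|^2\ge\frac98\rho_k^2$, which is impossible. If $v$ is not active, its bracket in (6) vanishes in a neighborhood of $x$.

(i) The reply at $(x,j)$ is determined by $x$ and the $j$-th table entries of the active nodes on levels $0,\dots,N-1$ and of their children. One tree query selects these active nodes, and a second selects the parents of the non-root ones. On the remaining levels the choice is arbitrary.

(ii) We have $\|\nabla\rho_k\|\le1$ and $\|\nabla^2\rho_k\|\le1$, so $\|\nabla a_v\|\le7$ and $\|\nabla^2a_v\|\le3$. The functions $\Psi$ and $\Phi$ are bounded, as are the first two derivatives of $\Psi$, $\Phi$ and $H$. Thus $H(a_v)$, $\Phi(a_v)$ and $\Psi(a_v)\Phi(a_w)$ have Hessians of norm $\mathcal O(1)$.

Near any point, at most one bracket for each $k$ is nonzero, and it involves 16 children. By (5), the $k$-th summand of (6) has a Hessian of norm $\mathcal O(n/m)$. This summand depends only on blocks $k-1$ and $k$. The sums over even and over odd $k$ therefore have block-diagonal Hessians, and the total has norm $\mathcal O(n/m)$.

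Also $\|\nabla^2W\|\le1$ and $\|\nabla W\|^2\le N+1$, which give $\|\nabla^2U\|\le2\|\Psi'\|_\infty+1$. Since $n/m\ge1$, the claim follows. $\blacksquare$

**Lemma 3.** *If $z_N$ is not active at $x$, then the objectives (7) satisfy $G(x)\ge1/64$.*

**Proof of Lemma 3.** Write $g_s=W/4+\Gamma_s(a_0,\dots,a_N)$. By (7), every partial derivative of $\Gamma_s$ is non-positive. Let $k$ be the smallest index with $a_k\le1$; it exists because $a_N<0$. Let $\mathbf e_i$ be the coordinate vector of $z_i$. In each of two cases we give a common descent direction $d$ and apply (3).

*Case 1: $\rho_k\ge4$.* Let $u=\nabla\rho_k$, $\omega=\langle u,\mathbf e_k\rangle$ and $d=\mathbf e_k-u$. The vector $d$ is supported on block $k$, and $\|d\|\le2$. Since $|\omega|\le\|u\|\le1$,
$$\langle\nabla a_k,d\rangle=4-7\omega+3\|u\|^2\ge(1-\omega)(4-3\omega)\ge0.$$
The condition $a_k\le1$ means $\omega\le\frac34+\frac1{4\rho_k}$. Also $\|u\|^2=1-\rho_k^{-2}$. Hence
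$$\langle\nabla W,d\rangle=\omega-\|u\|^2\le-\frac14+\frac1{16}+\frac1{16}=-\frac18.$$
So $\langle\nabla g_s,d\rangle\le-1/32$ for all $s$, and $G(x)\ge1/64$.

*Case 2: $\rho_k<4$.* Now $-28\le a_k\le1$, so $\Phi'(a_k)=1$. Take $d=\mathbf e_{k-1}+\mathbf e_k$, omitting the first term if $k=0$. Along $d$, the derivative of $W$ is at most 2. The derivative of $a_k$ is at least 1, and so is that of $a_{k-1}$ when $k\ge1$. The other $a_i$ do not change.

If $k\ge1$, then $\Psi(a_{k-1})=1$ by the choice of $k$. Consequently $\partial\Gamma_s/\partial a_k\le-1$ when $k=0$ or $s_k=c(z_k)$, and $\partial\Gamma_s/\partial a_{k-1}\le-1$ otherwise. So $\langle\nabla g_s,d\rangle\le-1/2$ for all $s$, and $G(x)\ge1/(2\sqrt2)$. $\blacksquare$

**Lemma 4.** *Let $s^*=(c(z_1),\dots,c(z_N))$. We have $U\ge0$, $U(0)=0$ and $g_s(0)\le0$ for all $s$. Moreover,*
$$g_{s^*}\ge W/4-60N,\qquad g_s+U\ge-1061N\ \text{ for all }s.$$

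**Proof of Lemma 4.** The first claims hold because $W(0)=0$ and $\Psi,\Phi,H\ge0$. For $s=s^*$, formula (7) subtracts $N+1\le2N$ terms, each at most 30. For general $s$, we also use $H(a_k)\le(a_k)_+\le\rho_k\le30+(\rho_k-1)$. This gives $g_s\ge-60N-W$, while $U\ge W-1001N$. $\blacksquare$

**Proof of Theorem 1.** We use the units (4). Let $C_0=1061\cdot128^2L_0$ and $\kappa=K/(2C_0)$, and define
$$N^*=\min\Big\{\kappa,\ \max\big\{\kappa/\sqrt n,\ (\kappa^2\ln S/n)^{1/3}\big\}\Big\}.$$
By (2), $\mathcal M\le n+4C_0nN^*$. Set $c_*=1/(800(1+24C_0))$.

*Case 1: $N^*\ge6$.* Choose
$$N=\lfloor N^*\rfloor,\quad B=\lfloor S^{1/N}\rfloor,\quad \mu=\min\Big\{n,\sqrt{n\max\{1,(\ln S)/N\}}\Big\},\quad m=\lceil\mu/2\rceil.$$
Since $1\le\mu\le n$, we have $\mu/2\le m\le\mu$ and $m\le\lceil n/2\rceil$. Also $\ln(A/4)=\ln(4B)\ge\max\{1,(\ln S)/N\}$, so Lemma 1 applies. By the definition of $N^*$, we have $N\le\kappa$, and either $N\sqrt n\le\kappa$ or $nN^3\le\kappa^2\ln S$. Hence $nN/\mu\le\kappa$.

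There are $B^N\le S$ objectives. We repeat one of them to reach exactly $S$, which changes neither $G$ nor the information in a reply. With $\sigma=128L_0n/m$, define
$$f_{sj}(x)=128\,\sigma\, g_{sj}(x/\sigma)\ \text{ for (a)},\qquad f_{sj}(x)=128\,\sigma\,(g_{sj}+U)(x/\sigma)\ \text{ for (b)}.$$
These components are 1-smooth by Lemma 2. By Lemma 4, the gap of $f_{s^*}$ in (a), and every gap in (b), is at most
$$128\,\sigma\cdot1061N=C_0nN/m\le2C_0\kappa=K.$$

The algorithm makes at most $c_*\mathcal M\le nN/800$ calls. By Lemma 2, they can be simulated with at most $nN/400$ tree queries. Guess $z_N$ to be the active leaf at $y=\hat x/\sigma$, if there is one. Lemma 1 and $N\ge6$ give
$$\mathbb P(z_N\text{ is active at }y)\le2^{-N}e^{0.3N}\le1/8.\tag{11}$$
For each of (a) and (b), averaging gives a fixed path and fixed tables for which (11) holds over the algorithm's seed alone.

In (a), Lemma 3 gives $G(\hat x)\ge128/64=2$ whenever $z_N$ is not active at $y$. This proves (a).

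In (b), the same conclusion holds if in addition $W(y)\le1000N$, because then $\nabla U(y)=0$. Lemma 4 gives
$$f_{s^*}(\hat x)-f_{s^*}(0)\ge128\,\sigma\big(W(y)/4-60N\big).$$
So a safe output has $W(y)\le240N$, which proves the first claim of (b). If instead $\mathbb E f_{s^*}(\hat x)\le f_{s^*}(0)$, then $\mathbb E\,W(y)\le240N$. Since $W\ge0$, this gives $\mathbb P(W(y)>1000N)\le0.24$. Hence $\mathbb E\,G(\hat x)^2\ge4(7/8-0.24)>2$.

*Case 2: $N^*<6$.* Now $c_*\mathcal M\le n/16$, and we use the standard instance with one informative sample. Draw $j^*\in[n]$ and $y\in\{4,8,\dots,64\}$ uniformly and independently. For $x\in\mathbb R$ and every $s$, let
$$f_{sj}(x)=x^2/2-n\,y\,x\,\mathbf 1\{j=j^*\}.$$
The components are 1-smooth, every gap is $y^2/2\le2048\le K$, and $G(x)=|x-y|$.

Fix the seed and run the algorithm on components that all equal $x^2/2$. The actual run is identical unless $j^*$ is among the at most $n/16$ indices queried. The output of this reference run is at distance less than 2 from at most one of the 16 values of $y$. Thus $\mathbb P(G(\hat x)<2)\le1/16+1/16$. Averaging gives a fixed instance that satisfies both (a) and (b). $\blacksquare$

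## Appendix B: Proof of Convergence of SWARM

Say that epoch $r$ is *run* if the algorithm reaches its step 2. For $s\in[S]$, let $\delta_{s,r}$ be the largest value of $\|u^s-\nabla f_s(x)\|$ at an execution of step 3(a) in that epoch. With the weights $p$ of that epoch, define also
$$\delta_{0,r}=\frac1{\Lambda_r}\ln\sum_{s=1}^Sp_se^{\Lambda_r\delta_{s,r}}\ \ge0.$$
All of these quantities are zero if the epoch is not run. Let $\mathbb E_r$ denote expectation given the history before epoch $r$, and let $Q_R=\sum_{r\le R}q_r$.

**Lemma 5.** *The sequence $\beta_r$ is non-increasing, and*
$$Q_R\ge Rq_R/3,\qquad \beta_RQ_R\ge100(R+\ln S),\qquad Q_R\le3Q_{R-1}\ \ (R\ge2).$$

**Proof of Lemma 5.** The sequence $\Lambda_r$ is non-increasing and $q_r$ is non-decreasing, so $\beta_r$ is non-increasing. Since $r\Lambda_r=300(r+\ln S)$ increases, $\nu_r\ge\sqrt{r/R}\,\nu_R$ for $r\le R$. Therefore
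$$q_r\ge\max\{1,\nu_r\}\ge\tfrac12\sqrt{r/R}\,q_R.$$
Summing, with $\sum_{r\le R}\sqrt{r/R}\ge2R/3$, gives the first inequality, and the second follows from it. Finally, $\nu_R\le2\nu_{R-1}$ gives $q_R\le2q_{R-1}\le2Q_{R-1}$. $\blacksquare$

**Lemma 6.** *With probability at least $7/8$,*
$$\sum_{r\le R}q_r\delta_{s,r}\le Q_R/16\qquad\text{for all }R\ge1\text{ and all }s\in\{0,1,\dots,S\}.\tag{12}$$

**Proof of Lemma 6.** We first show that
$$\mathbb E_r\,e^{\Lambda_r\delta_{s,r}}\le e^{\Lambda_r/32}.\tag{13}$$
The weights $p$ are determined before the epoch, so the case $s=0$ follows by averaging the others. Fix $s\ge1$ and drop the index $r$.

The epoch starts with an exact gradient and makes at most $q-1\le\nu$ updates of $u^s$. By Assumption 1, each sampled gradient difference $Z$ has conditional second moment at most $\eta^2$. Moreover,
$$\|Z-\mathrm{clip}\,Z\|=(\|Z\|-\eta\nu)_+\le\|Z\|^2/(4\eta\nu).$$
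The accumulated clipping bias therefore has norm at most $\eta/4$.

The rest of the error is a martingale $M$, indexed by individual samples. Its increments $\zeta$ are the conditionally centered vectors $(\mathrm{clip}\,Z)/b$, padded with zeros after an abort. They satisfy $\|\zeta\|\le2\eta\nu/b\le2\eta/\Lambda$. There are at most $\nu b$ increments, each with conditional second moment at most $\eta^2/b^2$. These bounds sum to at most $\eta^2/\Lambda$.

We use an exponential moment argument in the style of Pinelis (1994). The function $\chi(y)=\exp\sqrt{1+\|y\|^2}$ satisfies $\nabla^2\chi\preceq\chi I$, and $\chi(y+y')\le e\chi(y)$ when $\|y'\|\le1$. For a centered random vector $y'$ of norm at most 1, Taylor's formula then gives
$$\mathbb E\chi(y+y')\le\chi(y)\big(1+\tfrac e2\,\mathbb E\|y'\|^2\big).$$
Since $\|2\Lambda\zeta\|\le4\eta\le1$, we can iterate this bound to obtain
$$\mathbb E_r\,e^{2\Lambda\|M_{\rm end}\|}\le\mathbb E_r\,\chi(2\Lambda M_{\rm end})\le\exp(1+2e\eta^2\Lambda).$$
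Doob's $L^2$ inequality for the submartingale $e^{\Lambda\|M\|}$ now gives $\mathbb E_r\max e^{\Lambda\|M\|}\le2\exp(\frac12+e\eta^2\Lambda)$. Adding the bias, and using $\eta=1/16$ and $\Lambda\ge300$,
$$\ln\mathbb E_r\,e^{\Lambda\delta_{s,r}}\le\ln2+\tfrac12+(\eta/4+e\eta^2)\Lambda\le1.2+0.027\Lambda\le\Lambda/32.$$
This proves (13).

For $r\le R$ we have $\beta_Rq_r\le\Lambda_r$, so Jensen's inequality and (13) give $\mathbb E_r\,e^{\beta_Rq_r\delta_{s,r}}\le e^{\beta_Rq_r/32}$. By the tower property and Markov's inequality, (12) fails for a given pair $(s,R)$ with probability at most $e^{-\beta_RQ_R/32}$. By Lemma 5, this is at most $e^{-3R}S^{-3}$. The sum over all pairs is at most $2/(e^3-1)<1/8$. $\blacksquare$

**Lemma 7.** *Suppose epoch $R$ is run, and let $T_R$ be the number of steps taken in epochs $1,\dots,R$. At the end of epoch $R$, every $s$ satisfies $\ell_s\le-T_R/2+Q_R/100$.*

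**Proof of Lemma 7.** Let $\phi_\beta(\ell)=\beta^{-1}\ln\big(\frac1S\sum_se^{\beta\ell_s}\big)$. This function is convex in $\ell$, and it is non-decreasing in $\beta$ by the power mean inequality.

Suppose epoch $r$ starts with scores $\ell$ and takes $\tau\le q_r$ steps. Let $d_i$ be the direction in step $i$, let $J_i$ be the function it minimizes, and let $y_i\in\mathbb R^S$ be the score increment. The choice of $p$ and the identity $\beta_rq_r=\Lambda_r$ give
$$\phi_{\beta_r}(\ell+q_ry_i)-\phi_{\beta_r}(\ell)=q_rJ_i(d_i)\le-q_r/2.$$
The final scores are the convex combination
$$\ell+\sum_{i\le\tau}y_i=\Big(1-\frac\tau{q_r}\Big)\ell+\frac1{q_r}\sum_{i\le\tau}(\ell+q_ry_i).$$
Hence the epoch decreases $\phi_{\beta_r}$ by at least $\tau/2$. Passing from $\beta_r$ to $\beta_{r+1}$ cannot increase the potential, and the potential starts at zero. So $\phi_{\beta_R}(\ell)\le-T_R/2$ at the end of epoch $R$. Finally, $\ell_s\le\phi_{\beta_R}(\ell)+(\ln S)/\beta_R$, and $(\ln S)/\beta_R\le Q_R/100$ by Lemma 5. $\blacksquare$

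**Proof of Theorem 2.** Any returned point satisfies $G\le1$ by step 1. We prove safety and the cost bound on the event (12). Each $f_s$ is 1-smooth by Assumption 1, so a step in epoch $r$ satisfies
$$\frac{f_s(x')-f_s(x)}\eta\le\langle u^s,d\rangle+\delta_{s,r}+\frac1{32}.\tag{14}$$

*The first epoch.* Here $p$ is uniform, so $J(d)\le-1/2$ implies
$$\langle u^s,d\rangle\le-\frac12+\frac{\ln S}{\Lambda_1}\le-\frac12+\frac1{300}.$$
By (12), $\delta_{s,1}\le1/16$. Thus (14) is negative for every $s$, and the epoch ends at a safe point.

*Later epochs.* Suppose epoch $R\ge2$ is run. If an epoch $r<R$ was aborted, it ended at a point $x$ with $G(x)>1$, since otherwise the algorithm would have returned. By (3), some $d$ in the unit ball has $\langle\nabla f_s(x),d\rangle<-1$ for all $s$. The abort condition then gives
$$-1/2<\min J\le-1+\delta_{0,r},$$
so $\delta_{0,r}>1/2$. By (12) with $s=0$, the values $q_r$ of the aborted epochs $r<R$ sum to at most $Q_{R-1}/8$. Lemma 5 now gives
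$$T_R\ge\tfrac78Q_{R-1}\ge\tfrac7{24}Q_R.$$
Sum (14) over all steps, and apply Lemma 7 and (12). At the end of epoch $R$, every $s$ satisfies
$$\frac{f_s(x)-f_s(0)}\eta\le-\frac{15}{32}T_R+\frac{Q_R}{100}+\frac{Q_R}{16}\le-\frac{Q_R}{16}.\tag{15}$$
So every epoch ends at a safe point, and the output is safe.

*Sample complexity.* By (15) and Assumption 2, every epoch $R\ge2$ that is run has $Q_R\le256K$. On the other hand, $Q_R\ge R$, and Lemma 5 gives
$$Q_R\ge\frac{R\nu_R}3=\frac R3\sqrt{\frac{nR}{300(R+\ln S)}}.$$
Treating $R\ge\ln S$ and $R<\ln S$ separately, we conclude that the number of epochs run is
$$\mathcal O\Big(1+\min\big\{K,\ K/\sqrt n+(K^2\ln S/n)^{1/3}\big\}\Big).$$
Each epoch uses at most $n+2(q_r-1)b_r\le n+2\nu_r(\nu_r\Lambda_r+1)\le5n$ calls, and the final test uses $n$ more. The total is $\mathcal O(\mathcal M(n,S,K))$. $\blacksquare$
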